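\documentclass{article}
\usepackage[english]{babel}
\usepackage{parskip,geometry,float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Optimal Rate of Parameter Drift\\ and a High-order Tuner that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regressors are not persistently exciting, small measurement noise can carry a gradient-based estimate arbitrarily far from the true parameter. The usual remedies either need a bound on the noise or the parameter, or pull the estimate back to its initial guess. We determine how much of this drift is unavoidable. Among all estimators that keep responding to prediction errors, the smallest worst-case drift caused by noise of size $\delta$, with $N$ parameters and $T$ steps, is of order $\delta\sqrt{\min\{N,\log T\}}$. The gradient law drifts by order $\delta\sqrt T$. Uniformly in time and dimension, a constant multiple of a drift bound $\omega(\delta)$ is attainable if and only if $\int_0^\infty \delta\,\omega(\delta)^{-2}d\delta$ is finite. The upper bounds are attained by a high-order tuner that knows no bound on the noise or the parameter, and that changes the regressor in each gradient step by an arbitrarily small vector. Under persistent excitation it converges exponentially to a set determined by the noise, and it retains what it has learned when the excitation ends. No tuner of fixed order prevents drift uniformly in time and dimension.
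\end{abstract}

\section{Introduction}
Recursive estimators in adaptive control and filtering run indefinitely, on regressors that the designer does not choose and that may depend on earlier estimates. Without noise, the parameter error of the gradient law never increases. With noise, however small, the error can grow without bound once the regressors stop being persistently exciting. This phenomenon is called parameter drift \cite{Egardt,Sethares}, and it is a cause of bursting in adaptive loops \cite{Anderson}.

Our starting point is the analysis by McDonald, Cui, Gaudio and Annaswamy \cite{McDonald} of the high-order tuner (HT) of \cite{Gaudio}, which descends from \cite{Morse}. Their aim is bounded estimates without excitation, together with exponential convergence to a compact set governed by the noise. Their mechanism is leakage toward the initial guess $\theta_0$. Consequently the compact set also grows with the distance from $\theta_0$ to the true parameter, and a correct estimate is given up when the excitation ends. If the leakage is removed, the HT drifts.

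The other standard remedies have similar costs \cite{Ioannou}. A dead zone \cite{Egardt,Peterson} needs a bound on the noise. A dead zone that widens adaptively \cite{Feng} goes on ignoring small errors after a large disturbance has passed. Projection needs a bound on the parameter, and allows drift across the whole admissible set. The $e$-modification \cite{NA} pulls toward a fixed point. Convergence results for momentum methods \cite{Cui,Le,Jin} assume excitation or rich recorded data, and the $\mu$-modification \cite{Uzeda} assumes that the regressor splits into exciting and non-exciting parts. This leaves a basic question. Can an estimator that knows neither the noise level nor the size of the parameter keep a good estimate under arbitrary regressors, while remaining ready to correct a bad one?

The primary contribution of this paper is an answer that is sharp up to universal constants. We measure drift from every past estimate, relative to the largest prediction error that this estimate has incurred since. The optimal ratio is of order $\sqrt{\min\{N,\log T\}}$, so in each fixed dimension there is a bound that holds for all time. Bounds that are also independent of the dimension obey an integral constraint reminiscent of Bode's: protection against noise at one scale uses up part of a budget shared by all scales. The lower bounds hold for every estimator, whatever its memory or computation. The upper bounds come from a tuner with one auxiliary vector per noise scale, and we show that its high order is necessary. We know of no earlier result that gives either the upper or the lower bounds.

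Several of the tools are classical. Each auxiliary vector is updated by a dead-zone projection. Intersecting balls across scales, to avoid choosing one scale, is the idea behind Lepski's method \cite{Lepski}. Lemma \ref{lem:geo} is a quantitative form of linear regularity of convex intersections \cite{BB}, and the Lyapunov calculation in Section \ref{sec:converge} is standard \cite{Ioannou}. The problem resembles convex body chasing \cite{Sellke}, but there the cost is total movement, compared with the best offline path.

Section \ref{sec:problem} gives the definitions and a geometric lemma. Section \ref{sec:HT} states the main result and the algorithm. Section \ref{sec:stability} proves stability and convergence, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement and Preliminaries}
\label{sec:problem}
Consider the linear regression model
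\begin{equation}\label{eq:model}
y_{k+1}=\phi_k^T\theta^*+\eta_{k+1},\qquad \phi_k,\theta^*\in\R^N,\quad\norm{\phi_k}\le1 .
\end{equation}
The bound on $\phi_k$ can always be arranged by dividing the equation by $\sqrt{1+\norm{\phi_k}^2}$. We allow $N=\infty$, meaning the space $\ell_2$. An \emph{estimator} is any rule that computes $\theta_k$ from the pairs $(\phi_i,y_{i+1})$, $i<k$. We write
\[
\tilde\theta_k=\theta_k-\theta^*,\qquad e_k=\phi_k^T\theta_k-y_{k+1}=\phi_k^T\tilde\theta_k-\eta_{k+1}.
\]
Our bounds are pathwise, so they cover random noise, biased noise and regressors generated by feedback.

\begin{definition}\label{def:gain}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$. An estimator has \emph{drift gain $\omega$ up to time $T\le\infty$} if, for all data, all $j\le k\le T$ and all $\delta\ge0$,
\begin{equation}\label{eq:gain}
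|\phi_i^T\theta_j-y_{i+1}|\le\delta\ \text{ for all } j\le i<k
\quad\Longrightarrow\quad\norm{\theta_k-\theta_j}\le\omega(\delta).
\end{equation}
\end{definition}

Thus, if the estimate is correct at time $j$ and the noise is at most $\delta$ from then on, the error never exceeds $\omega(\delta)$. More generally, \eqref{eq:gain} implies
\begin{equation}\label{eq:iss}
\norm{\tilde\theta_k}\le\norm{\tilde\theta_j}+\omega\Big(\norm{\tilde\theta_j}+\max_{j<i\le k}|\eta_i|\Big).
\end{equation}
Nothing is assumed about the data before time $j$, which may contain a large disturbance or a change of parameter.

A frozen estimator satisfies \eqref{eq:gain}, so some learning must be required. We ask for very little.

\begin{definition}
Let $0<\eps\le1$. An estimator is \emph{$\eps$-responsive} if, after any history, repeating one pair $(\phi,y)$ with $\norm\phi=\eps$ brings $|\phi^T\theta_k-y|$ to at most half its starting value in finitely many steps. It has \emph{delay $\tau$} if this always takes at most $\tau$ steps.
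\end{definition}

\begin{definition}
An estimator is a \emph{tuner of order $p$} if it keeps $p$ vectors, including $\theta_k$, whose affine hull $\A_k$ satisfies $\A_{k+1}\subset\A_k+\R\phi_k$. The coefficients of the update may depend on the whole history in any way.
\end{definition}

The gradient law $\theta_{k+1}=\theta_k-\gamma e_k\phi_k$ has order one. The HT of \cite{McDonald}, with vectors $\theta_k,\vartheta_k,\theta_0$, has order three. Neither has a drift gain for $T=\infty$. Start at $\theta^*$ and let the noise be $\pm\delta$, with any signs. For the gradient law and $N\ge2$, choose a unit regressor orthogonal to $\tilde\theta_k$. Then $\norm{\tilde\theta_k}=\gamma\delta\sqrt k$. For the HT without leakage and $N\ge3$, choose it orthogonal to $\vartheta_k-\theta^*$ as well. Then $\vartheta_k$ takes steps of fixed length orthogonal to its error while $\theta_k-\vartheta_k$ stays bounded, which again gives $\sqrt k$ growth. With leakage, the estimate moves even when $\phi_k=0$ and $y_{k+1}=0$.

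Let $B(z,R)$ denote a closed ball. The following lemma is proved in the Appendix. Its essential feature is that the loss $\lambda-1$ is of second order in $r/R$.

\begin{lemma}\label{lem:geo}
Let $C$ be nonempty, closed and convex. Let $0<r<R$, $\lambda=(1-r^2/R^2)^{-1/2}$ and $C^r=\{x:\dist(x,C)\le r\}$. Let $x\in B(z,R)$ and $D=\dist(x,C)$.
\begin{enumerate}
\item If $z\in C^r$, then $\dist(x,C\cap B(z,R))\le\lambda D$.
\item If $z'$ is the projection of $z$ onto $C^r$, then $\dist(x,C\cap B(z',R))\le D+(\lambda-1)\min\{D,r\}$.
\end{enumerate}
\end{lemma}

We also use Helly's theorem: finitely many convex sets in $\R^N$, $N<\infty$, have a common point if every $N+1$ or fewer of them do.

\section{The High-order Tuner Algorithm}
\label{sec:HT}
For a gain $\omega$, define
\[
J(\omega)=\int_0^\infty\Big(\frac{\delta}{\omega(\delta)}\Big)^2\,\frac{d\delta}{\delta}.
\]
The main result is the following.

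\begin{theorem}\label{thm:main}
Let $0<\eps\le1$.
\begin{enumerate}
\item Let $G(N,T)$ be the infimum of those $G$ for which some $\eps$-responsive estimator with delay one has drift gain $\omega(\delta)=G\delta$ up to time $T$. For $2\le N\le\infty$ and $6\le T\le\infty$,
\[
\frac1{4\eps}\sqrt{\min\{\lfloor N/2\rfloor,\lfloor\log_6T\rfloor\}}
\ \le\ G(N,T)\ \le\
\frac{23}{\eps}\sqrt{\min\{N,\lceil\log_2T\rceil\}+4}.
\]
\item Let $T=\infty$. If $J(\omega)\le\eps^2/400$, then for every $N\le\infty$ some $\eps$-responsive estimator with delay one has drift gain $\omega$. Conversely, if an $\eps$-responsive estimator with drift gain $\omega$ exists for $N=\infty$, or for every finite $N$, then $J(\omega)\le23\eps^2$.
\item For $N=T=\infty$, no $\eps$-responsive tuner of finite order has a drift gain.
\end{enumerate}
\end{theorem}

For example, the gain $20\,\eps^{-1}\kappa^{-1/2}\,\delta\,(1+|\ln\delta|)^{1/2+\kappa}$ is attainable in all dimensions and for all time when $0<\kappa\le1/2$. No multiple of $\delta(1+|\ln\delta|)^{1/2}$ is.

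The upper bounds are attained by Algorithm \ref{alg:HT}. For each \emph{level} $\ell\in\Z$ it keeps a ball $B_{\ell,k}=B(z_{\ell,k},R_{\ell,k})$, which protects against noise of size $2^\ell$. The estimate lies in all of these balls. We use two choices of radii.

\textbf{Design A.} Given $\omega$ with $J(\omega)\le\eps^2/400$, let $R_{\ell,k}=R_\ell=\omega(2^{\ell-1})/2$, and put $s_\ell=2^\ell/R_\ell$. The part of $J(\omega)$ over $[2^{\ell-2},2^{\ell-1}]$ is at least $3s_\ell^2/128$. Hence
\begin{equation}\label{eq:budget}
\sum_{\ell\in\Z}s_\ell^2\le\frac{128}{3}J(\omega)\le\frac{\eps^2}8 .
\end{equation}

\textbf{Design B.} Suppose $n=\min\{N,\lceil\log_2T\rceil\}$ is finite. Let
\[
s_\ell=s=\frac{\eps}{\sqrt{8(n+4)}},\qquad R_\ell=\frac{2^\ell}{s},\qquad R_{\ell,k}=\Big(1+\frac kT\Big)R_\ell,
\]
where $k/\infty=0$.

The step sizes are any positive numbers $\gamma_k$ with $\gamma_k\norm{\phi_k}^2\le1$.

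\begin{algorithm}[H]
\caption{Multiscale High-order Tuner}
\label{alg:HT}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, $\eps$, step sizes $\gamma_k$, radii $R_{\ell,k}$. Set $z_{\ell,0}=\theta_0$ for all $\ell$.
\FOR{$k=0,1,2,\ldots$}
\STATE \textbf{Receive} $\phi_k$, $y_{k+1}$, and let $e_k=\phi_k^T\theta_k-y_{k+1}$
\IF{$\norm{\phi_k}<\eps$ or $e_k=0$}
\STATE Keep the estimate and all centers unchanged
\ELSE
\STATE Let $S=\{x:\sgn(e_k)\phi_k^T(x-\theta_k)\le-\gamma_k\norm{\phi_k}^2|e_k|\}$ and $r_\ell=2^{\ell+1}/\norm{\phi_k}$
\STATE Let $\ell_k$ be the lowest level with $3R_{\ell,k}\ge|e_k|$
\STATE Choose $L\ge\ell_k$ with $\dist(\theta_0,S)\le r_L$ and $z_{\ell,k}=\theta_0$ for all $\ell\ge L$. Let $S_{L+1}=S$
\FOR{$\ell=L,L-1,\ldots,\ell_k$}
\STATE $z_{\ell,k+1}\leftarrow$ projection of $z_{\ell,k}$ onto $\{x:\dist(x,S_{\ell+1})\le r_\ell\}$
\STATE $S_\ell\leftarrow S_{\ell+1}\cap B_{\ell,k+1}$
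\ENDFOR
\STATE $\theta_{k+1}\leftarrow$ projection of $\theta_k$ onto $S_{\ell_k}$
\STATE $z_{\ell,k+1}\leftarrow\theta_{k+1}$ for $\ell<\ell_k$, and $z_{\ell,k+1}\leftarrow\theta_0$ for $\ell>L$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is well defined. The level $\ell_k$ exists because $R_{\ell,k}$ increases from $0$ to $\infty$ with $\ell$, and a suitable $L$ exists by induction on $k$. Since $r_\ell/R_\ell=2s_\ell/\norm{\phi_k}<1$, every $S_\ell$ is nonempty. Enlarging $L$ changes nothing: the additional balls are concentric with $B_{L,k+1}$ and larger, and their centers do not move. By construction,
\begin{equation}\label{eq:inside}
\theta_k\in B_{\ell,k}\qquad\text{for all }\ell\text{ and }k.
\end{equation}
The projection of $\theta_k$ onto the half-space $S$ is the gradient step $\theta_k-\gamma_ke_k\phi_k$. Because $\gamma_k\norm{\phi_k}^2\le1$, the half-space contains the hyperplane $\{x:\phi_k^Tx=y_{k+1}\}$. Hence
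\begin{equation}\label{eq:distS}
\dist(x,S)\le|\phi_k^Tx-y_{k+1}|/\norm{\phi_k}\qquad\text{for all }x.
\end{equation}

Only finitely many centers are distinct at any time. All the sets in a step are symmetric under reflection in $\A_k+\R\phi_k$, so the projections stay in that affine subspace. With $p$ distinct vectors, a step therefore needs $O(Np^2)$ operations, together with convex projections in dimension at most $p$. We bound $p$ at the end of Section \ref{sec:bound}.

\section{Stability and Convergence}
\label{sec:stability}
Section \ref{sec:bound} proves the upper bounds of Theorem \ref{thm:main} and shows that each update is close to a gradient step. Section \ref{sec:converge} uses this to obtain exponential convergence.

\subsection{Stability of the Tuner}
\label{sec:bound}
Intersecting $S$ with many balls could push it far from a good past estimate. The next lemma shows that this does not happen. For a step in which an update is made, put
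\[
\Lambda=\Big(1-\frac{\eps^2}{2\norm{\phi_k}^2}\Big)^{-1/2}\le\sqrt2 .
\]

\begin{lemma}\label{lem:step}
Let $\ell_k\le\ell\le L$, let $x\in B_{i,k}$ for all $i\ge\ell$, and let $d=\dist(x,S)$. Then
\begin{enumerate}
\item[(a)] $\norm{x-z_{i,k+1}}\le\norm{x-z_{i,k}}$ for every $i\ge\ell$ with $r_i\ge2d$;
\item[(b)] $\dist(x,S_\ell)\le\Lambda d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By enlarging $L$ we may assume $r_L\ge2d$. We use downward induction on $\ell$. Both statements are trivial at $L+1$, so assume them at $\ell+1$.

If $r_\ell\ge2d$, then $\dist(x,S_{\ell+1})\le\Lambda d\le r_\ell$. So $x$ belongs to the convex set onto which $z_{\ell,k}$ is projected, and (a) follows.

For (b), let $\lambda_i=(1-4s_i^2/\norm{\phi_k}^2)^{-1/2}$. This bounds the constant of Lemma \ref{lem:geo} at level $i$. In Design A, part 2 of that lemma gives $\dist(x,S_i)\le\lambda_i\dist(x,S_{i+1})$ for $\ell\le i\le L$. By \eqref{eq:budget},
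\[
\prod_{i=\ell}^L\lambda_i^{-2}\ge1-\frac{4\sum_is_i^2}{\norm{\phi_k}^2}\ge\Lambda^{-2},
\]
which proves (b). In Design B all $\lambda_i$ equal one number $\lambda$, and the same inequality gives $\lambda^{n+4}\le\Lambda$. We consider two cases.

\begin{enumerate}
\item $r_\ell\ge2d$. By (a), $\norm{x-z_{i,k+1}}\le R_{i,k}$ for all $i\ge\ell$. We claim that for every $I\subset\{\ell,\dots,L\}$,
\begin{equation}\label{eq:subset}
\dist\Big(x,\ S\cap\bigcap_{i\in I}B_{i,k+1}\Big)\le\lambda^{|I|}d .
\end{equation}
Add the balls in decreasing order of level. When ball $i$ is added, the current intersection contains $S_{i+1}$, so it is within $r_i$ of $z_{i,k+1}$. Part 1 of Lemma \ref{lem:geo} applies each time and gives \eqref{eq:subset}.

Suppose $n=N$. Consider the set $S\cap B(x,\lambda^Nd)$ and the balls $B_{i,k+1}$, $\ell\le i\le L$. The balls all contain $x$, and by \eqref{eq:subset} any $N$ or fewer of them have a common point in the first set. Helly's theorem gives $\dist(x,S_\ell)\le\lambda^nd$.

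Suppose instead $n=\lceil\log_2T\rceil$. Let $I$ consist of the levels $\ell\le i\le L$ with $r_i<2dT$. Since $r_i\ge2d$ and $r_i$ doubles with $i$, we have $|I|\le n$. Let $q$ be the point nearest to $x$ in the set in \eqref{eq:subset}, so that $\norm{q-x}\le\lambda^nd\le2d$. For the remaining levels,
\[
\norm{q-z_{i,k+1}}\le R_{i,k}+2d\le R_{i,k}+r_i/T\le R_{i,k+1}.
\]
Hence $q\in S_\ell$, and again $\dist(x,S_\ell)\le\lambda^nd$.

\item $r_\ell<2d$. Let $m$ be the lowest level with $r_m\ge2d$. Case 1 gives $\dist(x,S_m)\le\lambda^nd$. Also $\sum_{i<m}r_i=2r_{m-1}<4d$. By part 2 of Lemma \ref{lem:geo},
\[
\dist(x,S_\ell)\le\lambda^nd+(\lambda-1)\sum_{i<m}r_i\le\big(\lambda^n+4(\lambda-1)\big)d\le\lambda^{n+4}d .
\]
\end{enumerate}
In both cases (b) holds.
\end{proof}

\begin{theorem}\label{thm:stable}
Algorithm \ref{alg:HT} has the following properties.
\begin{enumerate}
\item In Design A it has drift gain $\omega$ for all time. In Design B it has drift gain $23\sqrt{n+4}\,\delta/\eps$ up to time $T$.
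\item Each update has the form
\begin{equation}\label{eq:tilt}
\theta_{k+1}=\theta_k-\gamma_ke_k(\phi_k+v_k),\qquad\norm{v_k}\le\eps,\qquad\norm{\phi_k+v_k}^2\le2\norm{\phi_k}^2 .
\end{equation}
\item With $\gamma_k=\norm{\phi_k}^{-2}$ it is $\eps$-responsive with delay one.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove an invariance property.
\begin{quote}
($*$) Suppose $x\in B_{i,k}$ for all $i\ge\ell$, and $|\phi_k^Tx-y_{k+1}|\le2^\ell$. Then $\norm{x-z_{i,k+1}}\le\norm{x-z_{i,k}}$, and so $x\in B_{i,k+1}$, for all $i\ge\ell$.
\end{quote}
This is clear if no update is made. Otherwise \eqref{eq:inside} gives $\norm{\theta_k-x}\le2R_{\ell,k}$. Hence $|e_k|\le2R_{\ell,k}+2^\ell\le3R_{\ell,k}$, so $\ell\ge\ell_k$. By \eqref{eq:distS}, $2\dist(x,S)\le r_\ell$. Now ($*$) follows from Lemma \ref{lem:step}(a), with $L$ enlarged if necessary.

Suppose the hypothesis of \eqref{eq:gain} holds with $2^{\ell-1}<\delta\le2^\ell$. By \eqref{eq:inside} at time $j$ and repeated use of ($*$), $\theta_j\in B_{\ell,k}$. Since also $\theta_k\in B_{\ell,k}$,
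\[
\norm{\theta_k-\theta_j}\le2R_{\ell,k}.
\]
In Design A the right side is $\omega(2^{\ell-1})\le\omega(\delta)$. In Design B it is at most $4\cdot2^\ell/s\le8\delta/s\le23\sqrt{n+4}\,\delta/\eps$. The case $\delta=0$ follows by letting $\delta\downarrow0$. This proves part 1.

For part 2, take $v_k=-\phi_k$ if $\norm{\phi_k}<\eps$, and otherwise $v_k=0$ if $e_k=0$. In the remaining case define $v_k$ by the equality in \eqref{eq:tilt}. Let $g=\theta_k-\gamma_ke_k\phi_k$ and $d=\norm{g-\theta_k}=\dist(\theta_k,S)$. Lemma \ref{lem:step}(b) with $x=\theta_k$ gives $\norm{\theta_{k+1}-\theta_k}\le\Lambda d$, which implies the last inequality in \eqref{eq:tilt}. As $g$ is the projection of $\theta_k$ onto $S$ and $\theta_{k+1}\in S$,
\[
\norm{\theta_{k+1}-g}^2\le(\Lambda^2-1)d^2=\frac{\Lambda^2\eps^2}{2\norm{\phi_k}^2}\,d^2\le\gamma_k^2e_k^2\eps^2 .
\]
Thus $\norm{v_k}\le\eps$.

For part 3, let $e^+=\phi_k^T\theta_{k+1}-y_{k+1}$. Membership in $S$ gives $\sgn(e_k)e^+\le0$, and \eqref{eq:tilt} gives $|e^+-e_k|\le\sqrt2\,|e_k|$. Hence $|e^+|\le(\sqrt2-1)|e_k|\le|e_k|/2$.
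\end{proof}

Measured from the initial time, the error is amplified by only an absolute constant.

\begin{corollary}\label{cor:bounded}
In Design B with $N<\infty$ and $T=\infty$, for arbitrary regressors,
\[
\norm{\tilde\theta_k}\le\max\Big\{4\norm{\tilde\theta_0},\ \frac{12\sqrt{N+4}}{\eps}\max_{i\le k}|\eta_i|\Big\}.
\]
\end{corollary}

\begin{proof}
Let $b>0$ be at least $\norm{\tilde\theta_0}$ and at least $\max_{i\le k}|\eta_i|/s$. Choose $\ell$ with $b\le R_\ell<2b$. Property ($*$) applies to $x=\theta^*$ from time $0$ to time $k$. Hence $\norm{\tilde\theta_k}\le2R_\ell<4b$.
\end{proof}

The estimates are therefore bounded under bounded noise. Under Gaussian noise they are almost surely $O(\sqrt{\log k})$, for any feedback. We do not claim almost sure boundedness under unbounded noise. The assertion to that effect in \cite[Theorem 4.1]{McDonald} also needs a further hypothesis: with Gaussian noise and a constant nonzero regressor, the increments of $\vartheta_k$ there contain a fixed nonzero multiple of $\eta_{k+1}$.

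The order of the tuner is logarithmic in the range of scales. Suppose $|\eta_k|\le\bar\eta$. By ($*$) with $x=\theta_0$, the centers with $2^\ell\ge\norm{\tilde\theta_0}+\bar\eta$ never move. Suppose also that updates with $|e_k|<\delta_{\min}$ are skipped, where $\delta_{\min}\le\norm{\tilde\theta_0}+\bar\eta$ may be the machine precision. This does not affect ($*$) or the drift bounds, and all centers with $3R_{\ell,k}<\delta_{\min}$ then equal $\theta_k$. In Design B the order is thus at most $\log_2\big((\norm{\tilde\theta_0}+\bar\eta)/(s\delta_{\min})\big)+O(1)$.

Parts 1 and 2 of Theorem \ref{thm:stable} extend to convex, nonnegative, $1$-Lipschitz losses $f_k$ in place of $|\phi_k^Tx-y_{k+1}|$. Take $e_k=f_k(\theta_k)$ and let $\phi_k$ be a subgradient at $\theta_k$. The proof uses only $\dist(x,S)\le f_k(x)/\norm{\phi_k}$ and $|e_k|\le f_k(x)+\norm{\theta_k-x}$, and both remain true.

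\subsection{Convergence Properties of the Tuner}
\label{sec:converge}
By \eqref{eq:tilt}, the tuner learns as the gradient law does whenever the excitation amplitude exceeds a fixed multiple of $\eps$.

\begin{theorem}\label{thm:converge}
Let $H\ge1$ be an integer, let $\gamma_k=\gamma\le1/(4H)$, and let $V_k=\norm{\tilde\theta_k}^2$. For all regressors,
\begin{equation}\label{eq:lyap}
V_{k+1}\le V_k-\gamma e_k^2+4\gamma\eta_{k+1}^2+4\gamma\eps^2V_k .
\end{equation}
If $\sum_{i=j}^{j+H-1}\phi_i\phi_i^T\succeq\alpha HI$ with $\alpha\ge64\eps^2$, then
\begin{equation}\label{eq:window}
V_{j+H}\le\Big(1-\frac{\gamma\alpha H}8\Big)V_j+5\gamma\sum_{i=j+1}^{j+H}\eta_i^2 .
\end{equation}
\end{theorem}

\begin{proof}
From \eqref{eq:tilt} and $\phi_k^T\tilde\theta_k=e_k+\eta_{k+1}$,
\[
V_{k+1}\le V_k-2\gamma e_k^2+2\gamma|e_k||\eta_{k+1}|+2\gamma|e_k|\,\eps\sqrt{V_k}+2\gamma^2e_k^2 .
\]
Using $2ab\le a^2/4+4b^2$ twice, and $\gamma\le1/4$, gives \eqref{eq:lyap}.

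Let $P=\sum_{i=j}^{j+H-1}e_i^2$ and $Q=\sum_{i=j+1}^{j+H}\eta_i^2$. Within the window, $\norm{\theta_i-\theta_j}^2\le2\gamma^2HP\le P/(8H)$. Hence $V_i\le2V_j+P/(4H)$. Since $\phi_i^T\tilde\theta_j=e_i+\eta_{i+1}-\phi_i^T(\theta_i-\theta_j)$, the excitation condition gives
\[
\alpha HV_j\le\tfrac{27}8P+3Q .
\]
Summing \eqref{eq:lyap} over the window yields
\[
V_{j+H}\le V_j-\gamma(1-\eps^2)P+4\gamma Q+8\gamma\eps^2HV_j .
\]
We have $\alpha\le1$, so $1-\eps^2\ge27/32$. Therefore $(1-\eps^2)P\ge(\alpha HV_j-3Q)/4$. Together with $8\eps^2\le\alpha/8$, this proves \eqref{eq:window}.
\end{proof}

Suppose the first $m$ windows of length $H$ satisfy the excitation condition. Under the noise model of \cite{McDonald}, which permits bias and gives $E\eta_k^2\le\sigma_{\max}^2$, iterating \eqref{eq:window} shows that
\[
E\,V_{mH}\le\Big(1-\frac{\gamma\alpha H}8\Big)^mV_0+\frac{40\,\sigma_{\max}^2}{\alpha}.
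\]
The residual term does not involve $\theta^*-\theta_0$. If $|\eta_k|\le\bar\eta$, then likewise
\[
\norm{\tilde\theta_{mH}}\le\rho:=\Big(1-\frac{\gamma\alpha H}8\Big)^{m/2}\norm{\tilde\theta_0}+\bar\eta\sqrt{40/\alpha}.
\]
For either design with $T=\infty$, let $\omega$ be its drift gain. Then \eqref{eq:iss} gives
\[
\norm{\tilde\theta_k}\le\rho+\omega(\rho+\bar\eta)\qquad\text{for all }k\ge mH,
\]
whatever the later regressors are.

\section{Lower Bounds}
\label{sec:lower}
\subsection{A Constraint on Every Estimator}
\begin{theorem}\label{thm:lower}
Let an $\eps$-responsive estimator have drift gain $\omega$ up to time $T$. Let $M\ge1$ be an integer with $2M\le N$. Assume either that $T=\infty$, or that the estimator has delay $\tau$ with $6^M\tau\le T$. Then, for every $\delta_0>0$ and $\delta_m=4^{-m}\delta_0$,
\begin{equation}\label{eq:sum}
\sum_{m=0}^{M-1}\Big(\frac{\delta_m}{\omega(\delta_m)}\Big)^2<16\eps^2 .
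\end{equation}
\end{theorem}

The proof builds regressors from $M$ orthogonal pieces, one for each scale. Responsiveness forces the estimate to move along the whole regressor. The drift bound at each scale limits how much of this movement the corresponding piece can absorb, so the pieces can be removed one at a time.

\begin{proof}
Suppose \eqref{eq:sum} fails. Then there are numbers $t_m\ge0$ with
\[
t_m\,\omega(\delta_m)\le\delta_m/4,\qquad\sum_{m=0}^{M-1}t_m^2=\eps^2 .
\]
For $0\le m\le M$, a \emph{position at stage $m$} is a triple $(x,\nu,W)$ with the following properties.
\begin{itemize}
\item $x$ is the current estimate after some history. If $T<\infty$, at least $6^{M-m}\tau$ steps remain.
\item $\nu$ is a vector with $\norm\nu^2=\sum_{i<m}t_i^2$.
\item $W$ is a subspace orthogonal to $\nu$, of dimension at least $2(M-m)$.
\end{itemize}
A pair $(\phi,y)$ is \emph{admissible} for this position if $\phi\in\nu+W$, $\norm\phi=\eps$ and $|\phi^Tx-y|\le\delta_m$.

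We prove the following claim by downward induction on $m$. From every position at stage $m$, some finite sequence of admissible pairs leads to an estimate $\theta$ with
\begin{equation}\label{eq:push}
\nu^T(\theta-x)\ge\delta_m/2 .
\end{equation}
If the delay is $\tau$, the sequence has length at most $6^{M-m}\tau$. The claim is contradictory at the initial position $(\theta_0,0,\R^N)$, so it proves the theorem.

For $m=M$ we have $\norm\nu=\eps$. Repeat the pair $(\nu,\nu^Tx+\delta_M)$ until the prediction error has been halved. This gives \eqref{eq:push}.

Now let $m<M$. Choose a unit vector $u\in W$ and put $\nu'=\nu+t_mu$. We proceed in rounds. Let $x_i$ be the estimate after $i$ rounds, with $x_0=x$, and let $h_i=\nu'^T(x_i-x)$. As long as $h_i<3\delta_m/4$, put
\[
W_i=\{w\in W:\ w\perp u,\ w\perp x_i-x\}.
\]
Then $(x_i,\nu',W_i)$ is a position at stage $m+1$, and the next round is the sequence that the claim provides for it. By \eqref{eq:push},
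\[
h_{i+1}\ge h_i+\delta_{m+1}/2=h_i+\delta_m/8 .
\]
Thus all $h_i$ are nonnegative, and there are at most six rounds, which gives the bound on the length.

Every pair used in the round that starts at $x_i$ has $\phi\in\nu'+W_i\subset\nu+W$ and $\phi^T(x_i-x)=h_i$. Therefore
\[
|\phi^Tx-y|\le|\phi^Tx_i-y|+h_i\le\delta_m/4+3\delta_m/4=\delta_m .
\]
So all pairs in all rounds are admissible at stage $m$. By \eqref{eq:gain}, the final estimate $\theta$ satisfies $\norm{\theta-x}\le\omega(\delta_m)$. Consequently
\[
\nu^T(\theta-x)=\nu'^T(\theta-x)-t_mu^T(\theta-x)\ge3\delta_m/4-t_m\omega(\delta_m)\ge\delta_m/2 .\qedhere
\]
\end{proof}

The construction uses only the observed estimates. It is therefore a feedback law, and it applies to each realization of a randomized estimator.

For $\omega(\delta)=G\delta$, inequality \eqref{eq:sum} reads $G>\sqrt M/(4\eps)$. This is the lower bound in part 1 of Theorem \ref{thm:main}. If every $M$ is allowed, then
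\[
J(\omega)=\int_1^4\sum_{m\in\Z}\Big(\frac{4^m\delta}{\omega(4^m\delta)}\Big)^2\frac{d\delta}\delta\le16\eps^2\ln4<23\eps^2 ,
\]
which is the converse in part 2. Together with Theorem \ref{thm:stable}, this proves parts 1 and 2.

\subsection{Necessity of High Order}
\begin{theorem}\label{thm:order}
Let $N=T=\infty$, and let $\delta_1\ge\dots\ge\delta_q>0$ satisfy $\omega(\delta_{i+1})\le\delta_i/(4\eps)$ for $i<q$. Then every $\eps$-responsive tuner with drift gain $\omega$ has order at least $q$.
\end{theorem}

\begin{proof}
A \emph{kick of size $\delta$} is the following input. Choose a unit vector $u$ orthogonal to every point of $\A_0$ and to all earlier regressors. It is then orthogonal to every point of every $\A_k$ so far. Repeat the pair $(\eps u,\delta)$ until the prediction error has been halved. Afterwards $u^T\theta\ge\delta/(2\eps)$. Every estimate from before the kick has a prediction error of size exactly $\delta$ on this pair.

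Let $x$ be an estimate produced by time $k$, and let $f$ be its projection onto $\A_k$. After further kicks, ending at time $k'$, each point of $\A_{k'}$ has the form $a+w$, with $a\in\A_k$ and $w$ orthogonal to $x$ and to all points of $\A_k$. Hence $\norm{a+w-x}^2=\norm{f-x}^2+\norm{a+w-f}^2$, and so
\begin{equation}\label{eq:pyth}
\dist(f,\A_{k'})^2=\dist(x,\A_{k'})^2-\dist(x,\A_k)^2 .
\end{equation}

Fix $\xi>0$. We proceed in stages $i=1,\dots,q$. Let $x_i$ be the estimate at the start of stage $i$. After any finite sequence of kicks with sizes in $\{\delta_i,\dots,\delta_q\}$, \eqref{eq:gain} gives
\[
\dist(x_i,\A_k)\le\norm{\theta_k-x_i}\le\omega(\delta_i).
\]
Apply such a sequence for which $\dist(x_i,\A_k)^2$ is within $\xi^2$ of its supremum, and let $f_i$ be the projection of $x_i$ onto the resulting $\A_k$. Then $\norm{f_i-x_i}\le\omega(\delta_i)$. By \eqref{eq:pyth}, $f_i$ stays within $\xi$ of the affine hull after all further kicks of these sizes. If $i<q$, end the stage with one kick of size $\delta_i$, in a direction $u_i$.

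The points $f_1,\dots,f_i$ are orthogonal to $u_i$, whereas
\[
u_i^Tf_{i+1}\ge\frac{\delta_i}{2\eps}-\omega(\delta_{i+1})\ge\frac{\delta_i}{4\eps}.
\]
So the simplex with vertices $f_1,\dots,f_q$ has $(q-1)$-dimensional volume bounded below by a positive number independent of $\xi$. Its vertices lie within $2\omega(\delta_1)$ of $x_1$, and within $\xi$ of the final affine hull. For small $\xi$, their projections onto that hull are therefore affinely independent. The hull has dimension at least $q-1$, so the order is at least $q$.
\end{proof}

Since $\omega(\delta)\to0$ as $\delta\to0$, such sequences exist for every $q$. This proves part 3 of Theorem \ref{thm:main}. If $\omega(\delta)=G\delta$ on $[\delta_{\min},\delta_{\max}]$ with $4\eps G>1$, the scales in that interval alone force an order of at least $\log(\delta_{\max}/\delta_{\min})/\log(4\eps G)$. This is to be compared with the logarithmic order of Algorithm \ref{alg:HT}.

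\section{Conclusions}
\label{sec:conclusion}
Parameter drift can be prevented without leakage and without a bound on the noise or the parameter. The price is a factor of order $\sqrt{\min\{N,\log T\}}$ in the noise gain, and no responsive estimator with delay one does better. Gains that hold for all times and dimensions are characterized, up to a universal constant, by the integral $J(\omega)$. They require tuners of unbounded order, which gives high order a role that is separate from acceleration.

Three questions remain open here. The first is whether the optimal gain can be attained by a closed-form update, without projections onto intersections of balls. The second is how much can be gained when the noise is known to have zero conditional mean. The third is what these bounds imply for the peak tracking error of a complete adaptive control loop.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:geo}]
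For part 1, translate so that $z=0$. Choose $p\in C$ with $\norm p\le r$, and let $y$ be the projection of $x$ onto $C$. If $\norm y\le R$, there is nothing to prove. Otherwise let $q$ be the point of the segment $[y,p]$ with $\norm q=R$. Then $q\in C\cap B(0,R)$. Let $t=(p-y)/\norm{p-y}$, and write
\[
x-q=-at+b,\qquad q=-ct+w,\qquad b\perp t,\quad w\perp t .
\]
The projection inequality gives $t^T(x-y)\le0$, and clearly $t^T(y-q)\le0$. Hence $a\ge0$. The numbers $\norm b$ and $\norm w$ are the distances from $x$ and from $0$ to the line through $y$ and $p$. Hence $\norm b\le D$ and $\norm w\le r$. Since $q^T(p-q)\le rR-R^2<0$, we have $c>0$, and so $c\ge\sqrt{R^2-r^2}$.

From $\norm x\le R=\norm q$ we get $q^T(x-q)\le0$, that is, $ac\le-b^Tw\le Dr$. Therefore
\[
\norm{x-q}^2=a^2+\norm b^2\le D^2\Big(\frac{r^2}{R^2-r^2}+1\Big)=\lambda^2D^2 .
\]

For part 2, let $x'$ be the projection of $x$ onto the closed convex set $C^r$. Projections are nonexpansive, so $x'\in B(z',R)$. Also $\dist(x',C)=\min\{D,r\}$ and $\norm{x-x'}=D-\min\{D,r\}$. Part 1 applied to $x'$ and $z'$, together with the triangle inequality, gives the claim.
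\end{proof}

\end{document}
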